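# Decoupling Fields under State-Control Constraints: Sharp Rank Conditions and an Unobservable Adjoint Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-free algorithm of Bo, Huang and Wang rests on a decoupling field, which expresses the adjoint process of the stochastic maximum principle as a function of time and state. They ask whether such a representation persists under dynamic state-control constraints. We show that it need not, and determine how degenerate the noise can be before it is lost. Our main example is a planar problem with linear dynamics, a convex quadratic cost and strictly feasible affine constraints. Its optimal state and control are identically zero, yet every adjoint process is random. For horizons $T\ge24$, every critic that reads only the optimal trajectory has loss at least $T/128$, whatever its memory.

For the converse, consider a nonlinear problem in dimension $d$ whose pathwise inequality constraints satisfy a uniform constraint qualification in the action. Take an optimal feedback of linear growth whose closed-loop equation is unique in law. If the diffusion matrix has rank $d$ along the optimal path, some adjoint process has a Borel decoupling field. If its rank is at least $d-1$, some adjoint process is a functional of the past trajectory, although a decoupling field may not exist. Both rank conditions are sharp.

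## 1 Introduction

The stochastic maximum principle (SMP) describes the gradient of a control problem through an adjoint backward stochastic differential equation (BSDE). A reinforcement learning (RL) agent does not observe the solution $(Y,Z)$ of this equation. Bo, Huang and Wang [3] get around this by proving that, under a smooth Markovian policy, $(Y_t,Z_t)$ is a deterministic function of $(t,X_t)$. The Hamiltonian gradient can then be fitted by a critic $h^\theta(t,x)$.

One motivation for their approach is that the SMP extends to problems with dynamic constraints. The adjoint equation then contains a Lagrange multiplier, which is a further unknown process. In [3, Section 6] they report that they cannot construct a decoupling field in this case, and pose the problem of representing $(Y,Z)$ in terms of time, state and control. This paper studies that problem at an optimal policy, where the multiplier is defined.

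### 1.1 Literature Review

Markovian representations of BSDEs with a given Lipschitz driver are classical; see Çinlar et al. [6] and El Karoui et al. [8]. They do not apply when the driver contains a multiplier that the first-order condition leaves undetermined. The decoupling field in [4], which extends the method of [3] to optimal stopping, involves no such multiplier.

Convex duality for constrained stochastic control goes back to Bismut [1]. Haussmann [10] derived maximum principles by Girsanov's theorem, and Bo, Wang and Yu [5] established the SMP under general dynamic constraints that [3] proposes to use. More recently, Lise and Touzi [13] treated state constraints by singular BSDEs, and Jeon et al. [12] used adjoint processes in local feasible coordinates for constrained portfolio choice.

When the value function is smooth, its gradient along the optimal path is an adjoint process; see Yong and Zhou [16, Chapter 5] for the unconstrained case. For nonsmooth deterministic problems, Clarke and Vinter [7] showed that some adjoint arc lies in the generalized gradient of the value function. This inclusion does not make it a function of the state. In discrete time, Marimon and Werner [14] showed that at a kink of the value function, multipliers must be selected consistently with their earlier values. The simpler of our two examples is a continuous-time instance of that effect. We know of no earlier result that decides when a constrained adjoint process can be recovered from the optimal trajectory.

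### 1.2 Our Contributions

The first contribution is a negative answer to the question in [3]. We construct a linear-quadratic (LQ) problem with affine constraints whose unique optimal control is zero. None of its adjoint processes is a function even of the entire optimal trajectory of states, actions and costs. The obstruction is quantitative. The loss of every critic built from these data is at least a constant times $T$, and so is the squared first-order residual of every multiplier built from them.

The second contribution is a positive answer for nondegenerate noise. Assume a uniform constraint qualification in the action and uniqueness in law for the optimal closed-loop equation. We show that, for some adjoint process, $\sigma^\top Y$ is the martingale integrand of the realized total cost. If $\sigma$ has full rank, this gives a decoupling field. No convexity, uniform ellipticity or smoothness of the value function is needed, and the diffusion may be controlled.

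The third contribution concerns the remaining case. Under the same assumptions, one degenerate direction can force the adjoint process to remember the past, but cannot force it to depend on unobserved noise. The results are summarized below.

| Rank of $\sigma$ along the optimal path | Some adjoint is a function of $(t,X_t)$ | Some adjoint is a functional of $(X_s)_{s\le t}$ |
|---|---|---|
| $d$ | always | always |
| at least $d-1$ | can fail | always |
| $d-2$ | can fail | can fail |

The positive results do not cover pure state constraints, expectation constraints or mean-field interactions. We do not prove convergence of a constrained learning algorithm.

Section 2 states the problem, and Section 3 introduces the constrained adjoint equation. Section 4 contains the main results, Section 5 the examples, and Section 6 concluding remarks. The proofs are in Appendices A and B.

**Notations.**

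| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm of a vector or matrix |
| $c^+$ | Componentwise positive part |
| $\mathtt m$ | Lebesgue measure on $[0,T]$; "a.e." refers to $\mathtt m\otimes\mathbb P$ |
| $\lVert\cdot\rVert$, $\langle\cdot,\cdot\rangle$ | Norm and inner product of $L^2(\mathtt m\otimes\mathbb P)$ |
| $C$ | A constant depending on the problem, which may change between lines |

## 2 Problem Formulation

Let $W$ be an $r$-dimensional Brownian motion, and let $\xi$ be an independent $\mathbb R^d$-valued random variable with $\mathbb E|\xi|^4<\infty$. Write $\mathbb F=(\mathcal F_t)$ for their augmented filtration, and $\mathscr A$ for the square-integrable $\mathbb F$-progressive processes with values in $\mathbb R^l$. For $\alpha\in\mathscr A$, the state and the realized total cost are

$$
dX^\alpha_t=b(t,X^\alpha_t,\alpha_t)\,dt+\sigma(t,X^\alpha_t,\alpha_t)\,dW_t,\qquad X_0^\alpha=\xi, \tag{1}
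$$

$$
J^\alpha=\int_0^Tf(t,X^\alpha_t,\alpha_t)\,dt+g(X^\alpha_T).
$$

The problem is to minimize $J(\alpha)=\mathbb E[J^\alpha]$ subject to

$$
c_j(t,X^\alpha_t,\alpha_t)\le0\quad\text{a.e.},\qquad j=1,\dots,k. \tag{2}
$$

Set $c=(c_1,\dots,c_k)$ and $K(t,x)=\{a:c(t,x,a)\le0\}$.

**Assumption 1.** There is a constant $M$ with the following properties.

- **(A1)** The functions $b,\sigma,c,f,g$ are continuous, and continuously differentiable in $(x,a)$. The gradients of $b,\sigma,c$ are bounded by $M$. Moreover, $|\nabla_{(x,a)}f|\le M(1+|x|+|a|)$ and $|\nabla g|\le M(1+|x|)$.
- **(A2)** Each $K(t,x)$ is nonempty, and $\operatorname{dist}(a,K(t,x))\le M|c^+(t,x,a)|$ for all $a$. For each $a\in K(t,x)$, there is a vector $e$ with $|e|\le M$ such that $\nabla_ac_j(t,x,a)\cdot e\le-1$ whenever $c_j(t,x,a)=0$.

For $b,\sigma,f,g$, condition (A1) is weaker than the assumptions in [3]. Condition (A2) is a uniform Mangasarian–Fromovitz condition with an error bound. It holds if one fixed direction of the action decreases all constraints at unit rate. It also holds if the $c_j$ are convex in $a$ and the sets $K(t,x)$ are uniformly bounded, each containing a point where $\max_jc_j\le-\delta$ for a fixed $\delta>0$.

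As in [3], we suppose that there is an optimal control in feedback form.

**Assumption 2.** There is an optimal pair $(X,\alpha)$ with $\alpha_t=u(t,X_t)$, where $u$ is Borel and $|u(t,x)|\le M(1+|x|)$. All weak solutions of

$$
dX_t=b(t,X_t,u(t,X_t))\,dt+\sigma(t,X_t,u(t,X_t))\,dW_t,\qquad X_0\sim\xi, \tag{3}
$$

give the same law to the pair $(X,W)$.

By the Yamada–Watanabe theorem, pathwise uniqueness suffices for the last condition. In particular, it holds when $u$ is Lipschitz in $x$. Linear growth gives $\mathbb E\sup_t|X_t|^4<\infty$.

From now on, $(X,\alpha)$ denotes this optimal pair. Coefficients written without arguments are evaluated along it, and subscripts $x,a$ denote derivatives. We write $e_t$ for the vector of least norm satisfying (A2) at $(t,X_t,\alpha_t)$. It is a Borel function of $(t,X_t)$.

## 3 The Constrained Adjoint Equation

### 3.1 Multipliers and the Hamiltonian Gradient

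The Hamiltonian is

$$
H(t,x,a,y,z)=b(t,x,a)^\top y+\operatorname{tr}\big(\sigma(t,x,a)^\top z\big)+f(t,x,a).
$$

A *multiplier* is a square-integrable $\mathbb F$-progressive process $\eta$ with values in $[0,\infty)^k$ such that $\eta_jc_j=0$ a.e. for every $j$. Each multiplier determines a unique square-integrable solution of the linear BSDE

$$
dY_t=-\Big(\nabla_xH(t,X_t,\alpha_t,Y_t,Z_t)+\sum_j\eta_{j,t}\nabla_xc_j\Big)dt+Z_t\,dW_t,\qquad Y_T=\nabla g(X_T). \tag{4}
$$

Its *residual* is

$$
\mathcal R_t=\nabla_aH(t,X_t,\alpha_t,Y_t,Z_t)+\sum_j\eta_{j,t}\nabla_ac_j. \tag{5}
$$

We call $(Y,Z,\eta)$ an *adjoint triple* if $\mathcal R=0$ a.e. This is the first-order condition of the constrained SMP. Following [3], the loss of a critic $h=(h_t)$ relative to an adjoint triple is

$$
L(h)=\tfrac12\big\|h-\nabla_aH(\cdot,X,\alpha,Y,Z)\big\|^2.
$$

### 3.2 Observed and Hidden Noise

Let $\mathbb G=(\mathcal G_t)$ be the augmented filtration of $X$. It contains all states, actions and costs of an episode run under the optimal policy. We call a process *observable* if it is $\mathbb G$-progressive, and *Markovian* if it equals a Borel function of $(t,X_t)$ a.e.

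Let $Q_t$ be the orthogonal projection of $\mathbb R^r$ onto $\ker\sigma$, and put $P_t=I-Q_t$. With $\sigma^\dagger$ denoting the pseudoinverse, $P\,dW=\sigma^\dagger(dX-b\,dt)$. Thus $\int P\,dW$ is observable. We refer to $\int Q\,dW$ as the *hidden noise*.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold.*

1. *Every $\mathbb G$-martingale is its initial value plus the integral of an observable process against $P\,dW$. In particular, $\mathbb E[\chi\mid\mathcal F_t]=\mathbb E[\chi\mid\mathcal G_t]$ for $\chi\in L^2(\mathcal G_T)$.*
2. *If a multiplier is observable, then so is the solution $(Y,Z)$ of (4), and $ZQ=0$.*
3. *Let $\theta$ be progressive, with $\theta=Q\theta$ and $\int_0^T|\theta_t|^2dt$ bounded. Let $\mathbb P^\theta$ be the Girsanov measure under which $W-\int\theta\,dt$ is a Brownian motion. Then $\mathbb P^\theta=\mathbb P$ on $\mathcal G_T$.*

Since $J^\alpha\in L^2$, there is a unique square-integrable progressive process $\zeta$ such that

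$$
J^\alpha=\mathbb E[J^\alpha\mid\mathcal F_0]+\int_0^T\zeta_t^\top dW_t. \tag{6}
$$

The next lemma is a version of the Markovian representation in [6] for a single initial law.

**Lemma 3.2.** *Let Assumptions 1 and 2 hold. If a square-integrable Itô process with square-integrable coefficients is Markovian, then its drift and diffusion coefficients are Markovian. The process $\zeta$ is Markovian.*

### 3.3 Variations

The constraints can be replaced by an exact penalty.

**Lemma 3.3.** *Let Assumptions 1 and 2 hold. There is a constant $C$ such that, for every $\alpha'\in\mathscr A$ with $\|\alpha'\|\le\|\alpha\|+1$,*

$$
J(\alpha')+C\big\|c^+(\cdot,X^{\alpha'},\alpha')\big\|\ge J(\alpha).
$$

For a state variation $V$ and a control variation $\beta$, define

$$
S=\sigma_xV+\sigma_a\beta\in\mathbb R^{d\times r},\qquad
\Gamma_j=\mathbf 1_{\{c_j=0\}}\big(\nabla_xc_j\cdot V+\nabla_ac_j\cdot\beta\big),
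$$

$$
\ell=\mathbb E\Big[\int_0^T(f_x\cdot V+f_a\cdot\beta)\,dt+\nabla g(X_T)\cdot V_T\Big].
$$

Suppose that $dV=(b_xV+b_a\beta+\kappa)\,dt+S'\,dW$, where $V_0,\beta,\kappa,S'$ are square-integrable. Given a multiplier and the solution of (4), put

$$
N_t=Y_t\cdot V_t+\int_0^t(f_x\cdot V+f_a\cdot\beta)\,ds.
$$

Then $\mathbb E N_T=\ell$, and Itô's formula gives

$$
dN=\Big(\mathcal R\cdot\beta-\eta\cdot\Gamma+Y\cdot\kappa+\operatorname{tr}\big((S'-S)^\top Z\big)\Big)dt+\big(V^\top Z+Y^\top S'\big)dW. \tag{7}
$$

The stochastic integral is a martingale, because $\sup_t|Y_t|$ and $\sup_t|V_t|$ are square-integrable.

Multipliers will be produced by the following form of the Hahn–Banach theorem.

**Lemma 3.4.** *Let $E$ be a vector space and $\mu$ a measure. Let $\lambda:E\to\mathbb R$ and $\Gamma:E\to L^2(\mu;\mathbb R^k)$ be linear, with $\lambda(z)+C\|(\Gamma z)^+\|_{L^2(\mu)}\ge0$ for all $z\in E$. Then there is a nonnegative $\eta\in L^2(\mu;\mathbb R^k)$ such that $\lambda(z)+\langle\eta,\Gamma z\rangle_{L^2(\mu)}=0$ for all $z\in E$.*

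## 4 Main Results

We begin with the part of the adjoint process that can always be chosen Markovian.

**Theorem 4.1 (Decoupling field).** *Let Assumptions 1 and 2 hold.*

1. *There is an adjoint triple with $\sigma^\top Y=\zeta$ a.e. For this triple, $\sigma^\top Y$ is Markovian.*
2. *If $\operatorname{rank}\sigma(t,X_t,\alpha_t)=d$ a.e., there is an adjoint triple in which $Y$, $Z$ and $\eta$ are all Markovian. Its Hamiltonian gradient is therefore Markovian as well.*

By (6), the identity in part 1 implies

$$
\mathbb E\int_0^TY_t^\top\sigma\,\phi(t,X_t)\,dt=\mathbb E\Big[J^\alpha\int_0^T\phi(t,X_t)^\top dW_t\Big]
$$

for every bounded Borel $\phi$. If the noise is recorded, $\sigma^\top Y$ is thus determined by states and total costs, without reference to the multiplier.

The next result allows one degenerate direction, which may vary with time and state.

**Theorem 4.2 (Observable adjoint process).** *Let Assumptions 1 and 2 hold, and suppose that $\operatorname{rank}\sigma(t,X_t,\alpha_t)\ge d-1$ a.e. Then there is an adjoint triple in which $Y$, $Z$ and $\eta$ are all observable.*

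For $d=1$ the rank condition is automatic. Neither theorem survives a further loss of rank.

**Theorem 4.3 (Lower bounds).** *In each of the following cases there is a problem satisfying Assumptions 1 and 2 that has time-independent coefficients, affine dynamics and constraints, a convex quadratic cost and a unique optimal control.*

1. *Let $d\ge1$ and $T>1$. Then $\operatorname{rank}\sigma=d-1$ along the optimal path, all adjoint triples have the same $(Y,Z)$, and every critic of the form $h_t=h(t,X_t,\alpha_t)$ satisfies*
$$
L(h)\ge (T-1)^3/6.
$$
2. *Let $d\ge2$ and $T\ge24$. Then $u\equiv0$ and $\operatorname{rank}\sigma=d-2$ along the optimal path. For every adjoint triple and every $\mathcal B([0,T])\otimes\mathcal G_T$-measurable critic,*
$$
L(h)\ge T/128. \tag{8}
$$
*Moreover, the residual of every observable multiplier satisfies*
$$
\|\mathcal R\|^2\ge T/32. \tag{9}
$$

**Remark 4.4.** Bounds (8) and (9) address two natural ways of extending [3]. One may fit the Hamiltonian gradient of the constrained SMP directly. By (8), this fails at the optimum even for a critic that sees the whole episode. Alternatively, one may model the multiplier as a function of the observed history and seek a zero of (5). By (9), the optimal policy is then not even an approximate zero. Neither bound applies to a method that is given the hidden noise, for instance through other rollouts with the same random seed.

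**Remark 4.5.** Condition (A2) cannot be dropped from Theorem 4.2. Take $d=1$, $dX=\alpha\,dW$, $\xi=0$, $f=a^2/2-(T-t)a$, $g=0$, and the constraints $\pm x\le0$. The only feasible control is zero. The process $Y_t=(T-t)W_t$ with $\eta=(W^+,W^-)$ gives an adjoint triple. Every adjoint triple has $Z_t=T-t$, so none is observable.

## 5 Examples

Both problems in Theorem 4.3 have a slack action $a_0$ that enters the cost linearly and must exceed finitely many affine functions. Hence (A2) holds with $e$ the unit vector in the direction of $a_0$. We describe each problem in its smallest dimension. For larger $d$, append coordinates that are independent standard Brownian motions and appear in no cost or constraint.

### 5.1 An LQ Problem with Friction

Let $d=1$, $\sigma=0$ and $\xi=\varsigma/2$, where $\varsigma=\pm1$ with equal probabilities. Consider

$$
dX_t=\alpha_{1,t}\,dt,\qquad f=a_0+\tfrac12a_1^2,\qquad g=0,\qquad a_0\ge|x|+(T-1)|a_1|. \tag{10}
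$$

The last condition stands for four affine constraints. The optimal state reaches zero at time $1$ and stays there, while the adjoint process is $Y_t=\varsigma(T-t)$. It therefore remembers from which side the state arrived.

**Remark 5.1.** The optimal feedback in (10) is only Hölder continuous. Memory can also be needed with $u\equiv0$ and rank $d-1$. Take $d=2$, $T=2$, $\xi=0$, $g=0$, $dX_1=dW$, $dX_2=\alpha_1dW$, and

$$
f=a_0+\tfrac12(a_1^2+x_2^2)+(1-t)^+\sin x_1\sin x_2,\qquad a_0\ge\pm(t-1)^+x_2.
$$

Put $I_t=\int_0^t(1-s)^+\sin W_s\,ds$ and $y_t=I_1\,((t-1)^+)^2-I_t$. This process is adapted and $y_T=0$, so $\mathbb E\int_0^T X_2\,dy=0$ for every control. Add this zero to $J$, and use $|I_1|\le1/2$ and $|\sin x-x|\le x^2/2$. This gives $J\ge0$ for every feasible control, so zero is optimal.

Every adjoint triple has $Z_2=0$, by the first-order condition in $a_1$. Hence $Y_{2,t}=Y_{2,0}-I_t$ on $(0,1]$, which is not a function of $X_t=(W_t,0)$.

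### 5.2 A Portfolio Problem with Transaction Costs

Let $d=2$, $r=1$ and $\xi=0$. Consider

$$
dX_{1,t}=\alpha_{1,t}\,dt,\qquad dX_{2,t}=\alpha_{2,t}\,dt+X_{1,t}\,dW_t,\qquad f=a_0+\tfrac12(a_1^2+a_2^2),\qquad g=0, \tag{11}
$$

subject to

$$
a_0\ge\max(-x_1,-6x_1)+2|x_2|+6|a_1|+6|a_2|. \tag{12}
$$

Condition (12) stands for the sixteen affine constraints

$$
-px_1+qx_2+s_1a_1+s_2a_2-a_0\le0,
$$

where $(p,q,s_1,s_2)$ runs over the vertices of the box $\mathcal K=[1,6]\times[-2,2]\times[-6,6]^2$.

One may read $X_1$ as a position in a risky asset and $X_2$ as an account that collects its random gains. A long position earns at unit rate, while an imbalance in the account and all trades are charged proportionally. Without noise, a small long position is profitable over a long horizon. With noise, the charges are of first order in the position, and it is optimal not to invest. This is the effect known as first-order risk aversion [15].

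The optimal trajectory is therefore unaffected by $W$. A deterministic adjoint triple would also certify optimality in the noiseless problem, so none can exist. A random one is obtained from the complex-valued process

$$
\Xi_t=\frac12\int_0^te^{-(t-s)/2+\mathrm i(W_t-W_s)}\,ds,\qquad
d\Xi_t=\big(\tfrac12-\Xi_t\big)dt+\mathrm i\,\Xi_t\,dW_t. \tag{13}
$$

Its noise acts by rotation, so $|\Xi_t|\le1$ although its drift is bounded. This is where the second degenerate direction is used.

## 6 Conclusion

Under Assumptions 1 and 2, the decoupling field of [3] extends to optimal policies of constrained problems, as a Borel field, whenever the noise has full rank. With one degenerate direction, a critic with memory suffices and may be necessary. With two, the entire observed episode can be insufficient, even for an LQ problem.

It remains open when the field in Theorem 4.1 is continuous. A convergence theory for constrained SMP-based learning would also require a choice of multipliers at nonoptimal policies.

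## Appendix A. Proofs of Main Results

### Proof of Theorem 4.1

We vary the control and shift the Brownian motion at the same time. The shift is the device used by Bismut [2] for integration by parts on Wiener space.

Let $\beta$ be bounded and progressive. Let $\gamma=\sum_i\gamma_i\mathbf 1_{(t_i,t_{i+1}]}$ be a bounded $\mathbb R^r$-valued step process, with a finite deterministic partition and $\mathcal F_{t_i}$-measurable $\gamma_i$. For $\epsilon>0$, put

$$
W^\epsilon=W+\epsilon\int_0^\cdot\gamma\,dt,\qquad
\mathcal E^\epsilon=\exp\Big(-\epsilon\int_0^T\gamma^\top dW-\frac{\epsilon^2}{2}\int_0^T|\gamma|^2dt\Big).
$$

Under $\mathcal E^\epsilon\cdot\mathbb P$, the pair $(\xi,W^\epsilon)$ has the original law of $(\xi,W)$. It also generates $\mathbb F$, since $\gamma_i$ and then $W$ on $[t_i,t_{i+1}]$ can be recovered by induction on $i$. Thus $\alpha+\epsilon\beta$ is an admissible control for a copy of the original problem driven by $W^\epsilon$.

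Let $X^\epsilon$ and $J^\epsilon$ be its state and realized cost. For small $\epsilon$, Lemma 3.3 gives

$$
\mathbb E[\mathcal E^\epsilon J^\epsilon]+C\,\mathbb E\Big[\mathcal E^\epsilon\int_0^T|c^+(t,X^\epsilon_t,\alpha_t+\epsilon\beta_t)|^2dt\Big]^{1/2}\ge\mathbb E[J^\alpha], \tag{14}
$$

where $C$ does not depend on $(\beta,\gamma)$.

By (A1) and the usual Gronwall estimate, $\sup_t|(X_t^\epsilon-X_t)/\epsilon-V_t|\to0$ in $L^4$, where

$$
dV=(b_xV+b_a\beta+\sigma\gamma)\,dt+S\,dW,\qquad V_0=0.
$$

Consequently, $(J^\epsilon-J^\alpha)/\epsilon$ converges in $L^2$ to a variable with mean $\ell$. Since $c\le0$ along the optimal pair, dominated convergence gives $\epsilon^{-1}c^+(\cdot,X^\epsilon,\alpha+\epsilon\beta)\to\Gamma^+$ in $L^4(\mathtt m\otimes\mathbb P)$. Finally, $(\mathcal E^\epsilon-1)/\epsilon\to-\int_0^T\gamma^\top dW$ in $L^2$.

Subtract $\mathbb E[J^\alpha]$ in (14), divide by $\epsilon$ and use (6). In the limit,

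$$
\ell-\langle\zeta,\gamma\rangle+C\|\Gamma^+\|\ge0.
$$

The pairs $(\beta,\gamma)$ form a vector space. Lemma 3.4 therefore gives a progressive $\eta\ge0$ such that

$$
\ell-\langle\zeta,\gamma\rangle+\langle\eta,\Gamma\rangle=0
$$

for all such pairs. Replacing $\eta_j$ by $\eta_j\mathbf 1_{\{c_j=0\}}$ preserves this identity and makes $\eta$ a multiplier.

Let $(Y,Z)$ solve (4). Taking expectations in (7), with $\kappa=\sigma\gamma$ and $S'=S$, turns the identity into

$$
\langle\mathcal R,\beta\rangle+\langle\sigma^\top Y-\zeta,\gamma\rangle=0.
$$

The pairs $(\beta,\gamma)$ are dense among square-integrable progressive processes. Hence $\mathcal R=0$ and $\sigma^\top Y=\zeta$. Together with Lemma 3.2, this proves part 1.

If $\sigma$ has rank $d$, then $Y=(\sigma\sigma^\top)^{-1}\sigma\zeta$ is Markovian. By Lemma 3.2, so are $Z$ and the drift of $Y$. Equations (4) and (5) then show that $\sum_j\eta_j\nabla_xc_j$ and $\sum_j\eta_j\nabla_ac_j$ are Markovian. Replace $\eta$ by its conditional expectation given $(t,X_t)$ under $T^{-1}\mathtt m\otimes\mathbb P$. This preserves both sums, nonnegativity and complementarity, and proves part 2. ∎

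### Proof of Theorem 4.2

We show that the first-order optimality inequality remains true when the hidden noise is deleted from the variational equation. An observable multiplier then follows by duality. Throughout, $(Y,Z,\eta)$ is the triple from Theorem 4.1(1).

**Step 1: the unobservable part of $Y$ lies on an observable line.** Multiplying $\mathcal R=0$ by $e_t$ gives $\sum_j\eta_j\le\nabla_aH\cdot e$. The driver in (4) is therefore bounded by $C(1+|X|+|Y|+|Z|)$. Itô's formula for $e^{Ct}|Y_t|^2$, with $C$ large enough, yields

$$
|Y_t|^2\le\Lambda_t^2:=C\,\mathbb E\Big[1+\sup_s|X_s|^2\,\Big|\,\mathcal F_t\Big].
$$

By Lemma 3.1(1), $\Lambda$ is observable. By Doob's inequality, $\Lambda^*=\sup_t\Lambda_t\in L^4$.

Let $\bar Y$ be the $\mathbb G$-optional projection of $Y$, and put $U=Y-\bar Y$. Let $\Sigma$ be the $\mathbb G$-optional projection of $UU^\top$. Then $|U|\le2\Lambda$ and $\Sigma_T=0$.

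The optional projection of a martingale plus an integrable drift is a $\mathbb G$-martingale plus the projected drift. Apply this first to $Y$ and then to $UU^\top$. By Lemma 3.1(1), both $\bar Y$ and $\Sigma$ are continuous Itô processes having zero covariation with the hidden noise.

Since $\sigma$ and $\sigma^\top Y$ are observable, $\sigma^\top U=0$ and $\sigma^\top\Sigma=0$ a.e. Hence $\operatorname{rank}\Sigma_t\le1$ a.e., and then for all $t$ by continuity. Let $\Pi_t$ be the orthogonal projection onto the range of $\Sigma_t$, so that $\Sigma=(\operatorname{tr}\Sigma)\Pi$. For every $\mathbb G$-stopping time $\rho\le T$,

$$
\mathbb E|(I-\Pi_\rho)U_\rho|^2=\mathbb E\operatorname{tr}\big((I-\Pi_\rho)\Sigma_\rho\big)=0. \tag{15}
$$

In particular, the continuous process $((\operatorname{tr}\Sigma)I-\Sigma)U$ vanishes identically. Taking its covariation with the hidden noise gives $((\operatorname{tr}\Sigma)I-\Sigma)ZQ=0$ a.e.

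On $\{\Sigma=0\}$, (15) gives $U=0$ a.e. The diffusion coefficient of an Itô process vanishes a.e. on its zero set, so $ZQ=0$ there. Altogether,

$$
ZQ=\Pi ZQ\quad\text{a.e.} \tag{16}
$$

**Step 2: an inequality without hidden noise.** For an observable square-integrable $\beta$ and $v\in\mathbb R^d$, consider

$$
dV=(b_xV+b_a\beta)\,dt+SP\,dW,\qquad V_0=v. \tag{17}
$$

Its solution is observable. We claim that

$$
\ell\ge\mathbb E[Y_0]\cdot v\qquad\text{if }\ \Gamma\le0\text{ a.e. and }\ \Pi V\ne0\text{ a.e. on }\{\Pi\ne0\}. \tag{18}
$$

By (7), the process $N$ has the integrable drift

$$
D=-\eta\cdot\Gamma-\operatorname{tr}(S^\top ZQ).
$$

The first term is nonnegative. We cancel the second by a change of measure, using a separate measure for each excursion of the continuous observable process $w=V^\top\Sigma V$. Note that $w_T=0$.

Fix a $\mathbb G$-stopping time $\tau\le T$, and set

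$$
\rho=\inf\{t\ge\tau:w_t=0\},\qquad
\rho_\epsilon=\inf\{t\ge\tau:w_t\le\epsilon^2\operatorname{tr}\Sigma_t\}.
$$

Then $\rho_\epsilon\uparrow\rho\le T$ as $\epsilon\downarrow0$. We have $|\Pi V|>\epsilon$ on $[\tau,\rho_\epsilon)$, and $|\Pi V|\le\epsilon$ at time $\rho_\epsilon$. On $[\tau,\rho_\epsilon)$, define the observable process

$$
\theta=\frac{QS^\top\Pi V}{|\Pi V|^2},\qquad\text{so that }\ |\theta|\le|S|/\epsilon.
$$

On this interval $\Pi=\nu\nu^\top$ for a unit vector $\nu$. By (16) and $PQ=0$,

$$
(V^\top Z+Y^\top SP)\,\theta=\nu^\top ZQS^\top\nu=\operatorname{tr}(S^\top ZQ). \tag{19}
$$

Let $\rho'$ be the minimum of $\rho_\epsilon$ and the first time at which $\int_\tau^t|\theta|^2ds$ reaches $n$. Set $\theta=0$ outside $[\tau,\rho')$. By (19), under $\mathbb P^\theta$ the drift of $N$ on $[\tau,\rho')$ is $-\eta\cdot\Gamma\ge0$.

Furthermore, $\sup_t|N_t|$ is bounded by

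$$
\Lambda^*\sup_t|V_t|+\int_0^T|f_x\cdot V+f_a\cdot\beta|\,dt.
$$

This variable is integrable and $\mathcal G_T$-measurable, so it is $\mathbb P^\theta$-integrable by Lemma 3.1(3). Since $\mathbb P^\theta=\mathbb P$ on $\mathcal F_\tau$, it follows that

$$
\mathbb E^\theta[N_{\rho'}]\ge\mathbb E^\theta[N_\tau]=\mathbb E[N_\tau].
$$

The variable $N_{\rho'}-U_{\rho'}\cdot V_{\rho'}$ is $\mathcal G_T$-measurable. By (15), $|U_{\rho'}\cdot V_{\rho'}|\le2\Lambda^*|\Pi_{\rho'}V_{\rho'}|$, and this bound is $\mathcal G_T$-measurable too. Using Lemma 3.1(3) again, we obtain

$$
\mathbb E[N_{\rho'}-N_\tau]\ge-4\,\mathbb E\big[\Lambda^*|\Pi_{\rho'}V_{\rho'}|\big].
$$

Almost surely, $\rho'=\rho_\epsilon$ for all large $n$. Let $n\to\infty$ and then $\epsilon\downarrow0$. Dominated convergence gives

$$
\mathbb E\int_\tau^\rho D_t\,dt\ge0. \tag{20}
$$

Now fix $\delta>0$. Starting from $\rho^{(0)}=0$, define

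$$
\tau^{(i)}=\inf\{t\ge\rho^{(i-1)}:w_t\ge\delta\}\wedge T,\qquad
\rho^{(i)}=\inf\{t\ge\tau^{(i)}:w_t=0\}.
$$

The intervals $[\tau^{(i)},\rho^{(i)})$ are disjoint. By continuity, their union contains $\{w\ge\delta\}$ and is contained in $\{w>0\}$. Summing (20) over them and letting $\delta\downarrow0$ gives $\mathbb E\int_0^T\mathbf 1_{\{w>0\}}D\,dt\ge0$.

On $\{w=0\}$ we have $\Pi V=0$, so the hypothesis of (18) gives $\Pi=0$ a.e. there. Then $D\ge0$ by (16). Thus $\mathbb EN_T\ge\mathbb EN_0$, which is (18).

**Step 3: arbitrary observable variations.** Let $(V,\beta)$ solve (17) with $v=0$, with no sign condition on $\Gamma$. Let $\Phi$ be the fundamental matrix of (17) with $\beta=0$. It is observable and invertible, and $\sup_t|\Phi_t|\in L^2$.

For $\epsilon>0$, let $(V',\beta')$ solve (17) with $V_0'=0$ and

$$
\beta'=\big(|\Gamma^+|+M|V'|+M\epsilon|\Phi|\big)e.
$$

This is an SDE with Lipschitz coefficients, and

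$$
\|\beta'\|+\mathbb E\Big[\sup_t|V_t'|^2\Big]^{1/2}\le C\big(\|\Gamma^+\|+\epsilon\big).
$$

For $|v|\le\epsilon$, the pair $(V+V'+\Phi v,\ \beta+\beta')$ solves (17). Its linearized constraints are nonpositive by (A2). At each point where $\Pi\ne0$, the vectors $v$ satisfying $\Pi(V+V'+\Phi v)=0$ form a hyperplane. By Fubini's theorem, almost every $v$ with $|v|\le\epsilon$ therefore satisfies both hypotheses of (18).

Apply (18) to such a pair and let $\epsilon\downarrow0$. For the original pair $(V,\beta)$, this gives

$$
\ell+C\|\Gamma^+\|\ge0.
$$

Lemma 3.4, applied in the space of observable processes, now gives an observable $\hat\eta\ge0$ such that $\ell+\langle\hat\eta,\Gamma\rangle=0$ for every observable $\beta$. As before, we may take $\hat\eta$ to be a multiplier.

By Lemma 3.1(2), the corresponding $(\hat Y,\hat Z)$ is observable and $\hat ZQ=0$. The trace term in (7) vanishes for this solution. Its residual therefore satisfies $\langle\hat{\mathcal R},\beta\rangle=0$ for every observable $\beta$. Taking $\beta=\hat{\mathcal R}$ completes the proof. ∎

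### Proof of Theorem 4.3

In both problems, a feasible pair that has an adjoint triple is the unique optimal pair. Indeed, let $(X',\alpha')$ be feasible, and apply (7) to $V=X'-X$ and $\beta=\alpha'-\alpha$. The dynamics and constraints are affine, so $\Gamma\le0$ and hence $\ell\ge0$. Moreover,

$$
J(\alpha')-J(\alpha)=\ell+\tfrac12\sum_{i\ge1}\|\beta_i\|^2.
$$

This proves optimality and determines every action except $a_0$, which must equal its lower bound at an optimum.

The adjoint components of the appended Brownian coordinates are zero, and we omit them.

**Part 1.** In (10), take

$$
X_t=\tfrac12\varsigma\,((1-t)^+)^2,\qquad
\alpha_{1,t}=-\varsigma(1-t)^+,\qquad
\alpha_0=|X|+(T-1)|\alpha_1|.
$$

This pair is generated by the feedback $u_1(x)=-\operatorname{sgn}(x)\sqrt{2|x|}$. Since $u_1$ is nonincreasing, (3) is pathwise unique.

The first-order condition in $a_0$ is $\sum_j\eta_j=1$. Thus $(Y,Z)$ belongs to an adjoint triple exactly when

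$$
dY=-q\,dt+Z\,dW,\qquad Y_T=0,\qquad Y+\alpha_1+s=0,
$$

where $q$ is a subgradient of $|\cdot|$ at $X$, and $s$ is a subgradient of $(T-1)|\cdot|$ at $\alpha_1$. The choice $Y_t=\varsigma(T-t)$, $Z=0$, $q=\varsigma$ satisfies these conditions.

Conversely, the last condition forces $Y_t=\varsigma(T-t)$ on $[0,1]$. Then

$$
\varsigma(T-1)=Y_1=\mathbb E\Big[\int_1^Tq\,dt\,\Big|\,\mathcal F_1\Big],\qquad|q|\le1,
$$

so $q=\varsigma$ on $[1,T]$. Hence $(Y,Z)$ is unique.

For $t\ge1$, the variable $\partial_{a_1}H=\varsigma(T-t)$ is centered and independent of the current state and action. Therefore

$$
L(h)\ge\tfrac12\int_1^T(T-t)^2dt=(T-1)^3/6.
$$

**Part 2.** In (11)–(12), take $\alpha=0$. Then $X_1=X_2=0$ and all constraints are active. Here $W$ denotes the scalar noise in (11), which is independent of $\mathcal G_T$, and $Z_2$ denotes the coefficient of $dW$ in $Y_2$.

For a multiplier $\eta$, let $(p,q,s_1,s_2)$ be the sum of the vertices of $\mathcal K$ weighted by $\eta$. Equations (4) and (5) become

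$$
dY_1=(p-Z_2)\,dt+d(\text{martingale}),\qquad
dY_2=-q\,dt+d(\text{martingale}),\qquad Y_T=0, \tag{21}
$$

$$
\mathcal R_0=1-\sum_j\eta_j,\qquad\mathcal R_i=Y_i+s_i,\quad i=1,2. \tag{22}
$$

Adjoint triples thus correspond to solutions of (21) with $(p,q,-Y_1,-Y_2)\in\mathcal K$ a.e.

*Existence.* On $[0,T-1]$, set $Y_1+\mathrm iY_2=2\Xi-4$, with $\Xi$ as in (13). Then

$$
Z_2=2\operatorname{Re}\Xi,\qquad p=(1-2\operatorname{Re}\Xi)+Z_2=1,\qquad q=2\operatorname{Im}\Xi.
$$

Since $|\Xi|\le1$, we have $|q|\le2$, $-6\le Y_1\le-2$ and $|Y_2|\le2$.

On $[T-1,T]$, set $Y_t=(T-t)Y_{T-1}$ and $Z=0$. There $p=-Y_{1,T-1}\in[2,6]$ and $q=Y_{2,T-1}\in[-2,2]$. This defines an adjoint triple, so zero is the unique optimal control.

*Proof of (8).* Take any adjoint triple. By continuity, $|Y_{1,0}|\le6$. Since $p\ge1$, (21) gives

$$
\mathbb E\int_0^TZ_2\,dt=\mathbb E\int_0^Tp\,dt+\mathbb EY_{1,0}\ge T-6.
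$$

Let $O_t=\int_0^te^{-8(t-s)}dW_s$, so that $\mathbb EO_t^2\le1/16$. Apply Itô's formula to $Y_2O$, which vanishes at times $0$ and $T$. Since $|q|\le2$ and $T\ge24$,

$$
8\langle Y_2,O\rangle=\mathbb E\int_0^T(Z_2-qO)\,dt\ge T-6-\frac T2\ge\frac T4.
$$

We may assume that $h$ is square-integrable. Its component $h_2$ is independent of the centered process $O$, so $\langle h_2,O\rangle=0$. As $\|O\|\le\sqrt T/4$, the Cauchy–Schwarz inequality gives $\|Y_2-h_2\|\ge\sqrt T/8$. Since $\partial_{a_2}H=Y_2$, this proves (8).

*Proof of (9).* Let $\eta$ be an observable multiplier. By Lemma 3.1(2), $Z_2=0$. The definition of $\mathcal K$ and (22) give $p\ge1-\mathcal R_0$ and $s_1\le6(1-\mathcal R_0)$. Hence, for almost every $t$,

$$
T-t-\mathbb E\int_0^T|\mathcal R|\,ds\le\mathbb E\int_t^Tp\,ds=-\mathbb EY_{1,t}=\mathbb E[s_{1,t}-\mathcal R_{1,t}]\le6+7\,\mathbb E|\mathcal R_t|.
$$

Integration over $t$ yields

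$$
(T+7)\,\mathbb E\int_0^T|\mathcal R|\,dt\ge\frac{T^2}{2}-6T\ge\frac{T^2}{4}.
$$

Since $T+7\le4T/3$, we obtain $\mathbb E\int_0^T|\mathcal R|\,dt\ge3T/16$. Therefore $\|\mathcal R\|^2\ge9T/256\ge T/32$. ∎

## Appendix B. Proofs of Auxiliary Results

**Proof of Lemma 3.1.** Assumption 2 implies that the martingale problem for (3), with the given initial law, has a unique solution. We use the following consequence of [11, Theorem III.4.29]: under such uniqueness, every local martingale of the augmented natural filtration is its initial value plus a stochastic integral against the martingale part of $X$. That part is $\int\sigma\,dW=\int\sigma P\,dW$. A square-integrable integral of this form is also an $\mathbb F$-martingale. This proves part 1.

For part 2, solve (4) by Picard iteration from zero. By part 1, each iterate is observable and satisfies $ZQ=0$. Both properties pass to the limit.

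For part 3, note that $\sigma\theta=0$. Under $\mathbb P^\theta$, the process $X$ therefore solves (3) with the Brownian motion $W-\int\theta\,dt$ and the same initial law. Its law is unchanged by Assumption 2, and the two measures have the same null sets. ∎

**Proof of Lemma 3.2.** Fix $t$. Keep $(X,W)$ on $[0,t]$, and redraw $(X_s,W_s-W_t)_{s\ge t}$ from its conditional law given $X_t$. For almost every value of $X_t$, this conditional law is that of a weak solution started at time $t$. The concatenated process is thus a weak solution of (3). By Assumption 2,

$$
(X_s,W_s-W_t)_{s\ge t}\ \text{ is conditionally independent of }\mathcal F_t\text{ given }X_t. \tag{23}
$$

Let $F$ be a Markovian Itô process as in the statement. For $\delta>0$, consider

$$
\frac1\delta\mathbb E[F_{t+\delta}-F_t\mid\mathcal F_t],\qquad
\frac1\delta\mathbb E\big[(F_{t+\delta}-F_t)(W_{t+\delta}-W_t)^\top\mid\mathcal F_t\big],
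$$

both set to zero for $t>T-\delta$. They are Markovian by (23).

The first is the conditional mean of the drift averaged over $[t,t+\delta]$. The second is the corresponding average of the diffusion coefficient, up to a term of norm $O(\sqrt\delta)$. As $\delta\downarrow0$, they converge in $L^2(\mathtt m\otimes\mathbb P)$ to the two coefficients of $F$. Markovian processes form a closed subspace, which proves the first claim.

For the second claim, take $F_t=\mathbb E[\int_t^Tf\,ds+g(X_T)\mid\mathcal F_t]$. It is Markovian by (23), and $dF=-f\,dt+\zeta^\top dW$. ∎

**Proof of Lemma 3.3.** We use Filippov's iteration [9]. Since $K$ has a closed graph, there is a Borel choice $\pi(t,x,a)$ of a point of $K(t,x)$ nearest to $a$. Define

$$
\alpha^{(0)}=\alpha',\qquad\alpha^{(n+1)}_t=\pi\big(t,X^{(n)}_t,\alpha^{(n)}_t\big),
$$

where $X^{(n)}$ is the state controlled by $\alpha^{(n)}$.

By (A2), $|\alpha^{(1)}-\alpha^{(0)}|\le M|c^+(\cdot,X^{\alpha'},\alpha')|$. For $n\ge1$ we have $c(\cdot,X^{(n-1)},\alpha^{(n)})\le0$, and hence

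$$
|\alpha^{(n+1)}-\alpha^{(n)}|\le M^2|X^{(n)}-X^{(n-1)}|.
$$

Put $\Delta_n(t)=\mathbb E\int_0^t|\alpha^{(n+1)}-\alpha^{(n)}|^2ds$. Stability of (1) gives $\Delta_n(t)\le C\int_0^t\Delta_{n-1}(s)\,ds$, so $\Delta_n(T)\le(CT)^n\Delta_0(T)/n!$.

The controls therefore converge in $L^2$ to a control $\alpha^{(\infty)}$ satisfying (2), with

$$
\|\alpha^{(\infty)}-\alpha'\|\le C\big\|c^+(\cdot,X^{\alpha'},\alpha')\big\|.
$$

By (A1), $J$ is Lipschitz on bounded subsets of $\mathscr A$. The result follows from $J(\alpha^{(\infty)})\ge J(\alpha)$. ∎

**Proof of Lemma 3.4.** Applying the hypothesis to $\pm z$ shows that $\lambda$ vanishes on $\ker\Gamma$. Thus $\Gamma z\mapsto-\lambda(z)$ is a well-defined linear functional, dominated by the sublinear function $y\mapsto C\|y^+\|_{L^2(\mu)}$. By the Hahn–Banach theorem, it extends to $L^2(\mu;\mathbb R^k)$ with the same domination. The extension is bounded, so it is represented by some $\eta$. It is nonpositive on nonpositive functions, and hence $\eta\ge0$. ∎

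## References

[1] J.-M. Bismut. Conjugate convex functions in optimal stochastic control. *J. Math. Anal. Appl.* 44 (1973), 384–404.

[2] J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete* 56 (1981), 469–505.

[3] L. Bo, Y. Huang and J. Wang. Model-free reinforcement learning for continuous time and state: A stochastic maximum principle approach. arXiv:2609.38745, 2026.

[4] L. Bo, Y. Huang and J. Wang. Model-free reinforcement learning for continuous time optimal stopping: A stochastic maximum principle approach. arXiv:2611.36085, 2026.

[5] L. Bo, J. Wang and X. Yu. Extended mean-field control under constraints: The generalized Fritz-John conditions and Lagrangian method. arXiv:2408.06865, 2024.

[6] E. Çinlar, J. Jacod, P. Protter and M. J. Sharpe. Semimartingales and Markov processes. *Z. Wahrsch. Verw. Gebiete* 54 (1980), 161–219.

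[7] F. H. Clarke and R. B. Vinter. The relationship between the maximum principle and dynamic programming. *SIAM J. Control Optim.* 25 (1987), 1291–1311.

[8] N. El Karoui, S. Peng and M. C. Quenez. Backward stochastic differential equations in finance. *Math. Finance* 7 (1997), 1–71.

[9] A. F. Filippov. Classical solutions of differential equations with multi-valued right-hand side. *SIAM J. Control* 5 (1967), 609–621.

[10] U. G. Haussmann. *A Stochastic Maximum Principle for Optimal Control of Diffusions.* Longman, 1986.

[11] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[12] J. Jeon, J. Huh, H. K. Koo and B. H. Lim. Scalable Pontryagin-guided adjoint-to-control recovery for constrained dynamic portfolio choice. arXiv:2608.15667, 2026.

[13] M. Lise and N. Touzi. Singular backward SDEs for optimal control with state constraints. arXiv:2609.31487, 2026.

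[14] R. Marimon and J. Werner. The envelope theorem, Euler and Bellman equations, without differentiability. *J. Econom. Theory* 196 (2021), 105309.

[15] U. Segal and A. Spivak. First order versus second order risk aversion. *J. Econom. Theory* 51 (1990), 111–125.

[16] J. Yong and X. Y. Zhou. *Stochastic Controls: Hamiltonian Systems and HJB Equations.* Springer, 1999.
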